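# When Time Misleads: The Margin Needed to Reveal a Preference from Noisy Response Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alós-Ferrer, Fehr, and Netzer showed that an option has weakly higher mean utility than its rival if it is chosen at least as often before every deadline. Their theorem takes response time to be an exact function of the realized utility difference. This paper asks how far the theorem extends when response times are multiplied by independent noise $\eta$ with a density. If the chronometric function is unrestricted, no winning margin short of unanimity guarantees the conclusion. If its elasticity is at least $1/a$ in absolute value and $\eta^{-a}$ is integrable, then a margin equal to the Hoover ("Robin Hood") index of $\eta^{-a}$ is sufficient. This bound is attained at every value of the index, and for each such noise distribution it is optimal up to a universal constant. The original criterion survives all lognormal noise if and only if the inverse chronometric function is a mixture of power functions. Whenever it fails under lognormal noise, a population of utility maximizers can make it report any tournament.

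## 1 Introduction

A majority for one option says little about average utility, because the minority may care more. Alós-Ferrer, Fehr, and Netzer (2021), henceforth AFN, found a way to rule out this possibility from observable behavior. People who care more decide faster, so an intense minority would be overrepresented among the early responses. If $x$ is chosen at least as often as $y$ before every deadline, then $x$ has weakly higher mean utility. Their Theorem 1 establishes this with no assumption on the shape of the utility distribution. (Result numbers refer to their 2018 working paper.)

The theorem does assume that a single *chronometric function* converts utility differences into response times without error. In practice, some people are faster than others, and the same person is faster on some occasions. AFN model this by multiplying response times by an independent random factor $\eta$. They prove that data satisfying their criterion continue to satisfy it after such noise is added, and they suggest using the noisy model for utilitarian comparisons in a population.

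An analyst needs the opposite implication. She sees the noisy data and wants to conclude something about utility. The difficulty is that noise can create the pattern she is looking for. A large group of nearly indifferent supporters of $x$ contains some habitually quick people, and they can outnumber the intense supporters of $y$ among the early responses.

The natural remedy is to ask for more than a tie. Say that $x$ *leads by margin $\delta$* if, among the choices made before any deadline, its share exceeds that of $y$ by at least $\delta$. The AFN criterion is the case $\delta=0$. I study how large the margin must be.

Monotonicity of the chronometric function is no longer enough. For every noise density and every $\delta<1$, there is a model in which $x$ leads by $\delta$ and has the lower mean utility (Proposition 1).

The main result, Theorem 1, gives the margin when the chronometric effect has a minimal strength. Suppose that a one percent increase in the utility difference reduces response time by at least $1/a$ percent. Think of $\eta^{-a}$ as a person's speed, and assume that it has a finite mean. Let $H$ be the fraction of total speed that would have to be redistributed to make everyone equally fast, which is the Hoover index of inequality. Then a lead by $H$ reveals a preference. No smaller function of $H$ would do. Moreover, for each individual noise distribution the required margin is at least a fixed fraction of $H$.

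For a numerical illustration, let $a=1$ and let $\log\eta$ be normal with standard deviation $1/2$. Suppose that choices of $y$ are slower than choices of $x$ in the sense of first-order stochastic dominance. Without noise, any majority for $x$ would settle the matter. With noise, a majority of 60 percent still does, while a majority of 55 percent can point to the wrong option.

Two further results concern the unmodified criterion. Theorem 2 shows that it is valid under all lognormal noise exactly when the inverse chronometric function is a mixture of powers. Theorem 3 shows how badly it can otherwise fail. At any lognormal noise level at which it is invalid, it can report an arbitrary tournament, including a cyclic one, although every individual maximizes a utility function.

Section 2 introduces the model. Section 3 treats the unrestricted, elastic, and power-law cases. Section 4 applies the results to behavioral models, Section 5 discusses earlier work, and Section 6 concludes. Proofs not given in the text are in the appendix.

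## 2 Formal Setting and Definitions

Until Section 4.2 there are two options, $x$ and $y$. Their random utility difference $V$ has a density $g$ with connected support and a finite mean $E[V]=u(x)-u(y)$. Option $x$ is chosen when $V>0$. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

A *chronometric function* is a continuous map $r:(0,\infty)\to[0,\infty)$ that is strictly decreasing where positive, with $r(0+)=\infty$ and $r(\infty)=0$. It is positive on an interval $(0,\bar v)$, where $\bar v\le\infty$. Its inverse there is denoted by $b:(0,\infty)\to(0,\bar v)$.

The response time is
$$T=r(|V|)\,\eta,$$
where $\eta>0$ is independent of $V$, has mean one, and has density $h$. The noise is *lognormal of level $\sigma>0$* if $\log\eta$ is normal with standard deviation $\sigma$. The standard normal distribution function is $\Phi$.

The analyst observes the probability $p(x,y)$ of choosing $x$, the distribution function $F(x,y)$ of $T$ conditional on that choice, and the corresponding $p(y,x)$ and $F(y,x)$. As in AFN, both probabilities are positive and both distributions have strictly positive densities. In particular, $0<|V|<\bar v$ almost surely. A triple $(g,r,h)$ with these properties is called a *model*. It is what AFN call a random utility model with a noisy chronometric function. Put
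$$P_x(t)=p(x,y)F(x,y)(t),\qquad P_y(t)=p(y,x)F(y,x)(t).$$

**Definition 1.** Option $x$ *leads by margin* $\delta\in[0,1)$ if
$$P_x(t)-P_y(t)\ge\delta\,[P_x(t)+P_y(t)]\quad\text{for all }t>0.$$

Throughout, $\kappa=(1+\delta)/(1-\delta)$. The condition then reads $P_x\ge\kappa P_y$.

**Definition 2.** A margin $\delta$ is *safe* for $(r,h)$ if $u(x)\ge u(y)$ in every model $(g,r,h)$ in which $x$ leads by $\delta$.

In AFN's terminology, a margin is safe for all $(r,h)$ in a class exactly when every rationalizable data set with that lead reveals a preference within the class. Any margin above a safe one is safe. The lower bounds below use counterexamples of a strong kind.

**Definition 3.** A model is *misleading at margin $\delta$* if
$$p(x,y)-p(y,x)=\delta,\qquad F(y,x)\le F(x,y),\qquad u(x)<u(y).$$

In such a model the worse option is chosen at least as often and at least as quickly as the better one. It leads by $\delta$, so $\delta$ is unsafe.

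## 3 Revealed Preference under Noise

All three cases rest on one lemma. A *score* is a nonincreasing function $\psi:(0,\infty)\to[0,\infty)$ of response time. Its expected value at utility difference $v$ is
$$\bar\psi(v)=E[\psi(r(v)\eta)].$$
Call $(r,h)$ *regular* if $h$ is lognormal or if $E[b(t\eta)]<\infty$ for all $t>0$.

**Lemma 1.** *Consider the condition that some score satisfies*
$$v\le\bar\psi(v)\le\kappa v\quad\text{for all }v\in(0,\bar v).\tag{1}$$

*(a) If the condition holds, then $\delta$ is safe for $(r,h)$.*

*(b) If it fails and $(r,h)$ is regular, then some model $(g,r,h)$ is misleading at margin $\delta$. For lognormal noise, $V$ can be taken to have finite variance.*

Thus, for regular pairs, the required margin measures how close a monotone function of response time can come to estimating preference intensity without bias.

### 3.1 The Unrestricted Case

A discrete example, which sets aside the density requirement, shows the mechanism.

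**Example 1.** A population consists of three groups.

| Share | $V$ | $r(\lvert V\rvert)$ |
|---|---|---|
| 80% | $1$ | $2$ |
| 15% | $-10$ | $1$ |
| 5% | $11$ | $1/2$ |

Here $E[V]=-0.15$, so $y$ is better. Without noise, $y$ is ahead at time 1, and the criterion correctly declines to endorse $x$.

Now add lognormal noise of level $1/2$. The distribution function $k$ of $\log\eta$ satisfies $(\log k)''\ge-4$. With $w=\log t$ and $R=\log2$, the inequality of arithmetic and geometric means gives
$$P_x(t)=0.8\,k(w-R)+0.05\,k(w+R)\ge0.4\,e^{-2R^2}k(w)>0.15\,k(w)=P_y(t).$$
The worse option is now strictly ahead at every deadline.

Neither a larger margin nor a smaller amount of noise removes the problem.

**Proposition 1.** *For every noise density $h$ and every $\delta\in[0,1)$, some model $(g,r,h)$ is misleading at margin $\delta$.*

The proof uses a chronometric function that is nearly flat over a wide range of utility differences, so that a little noise hides them. The next subsection excludes this.

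### 3.2 The Elastic Case

For $a>0$, let $\mathcal R_a$ be the class of chronometric functions satisfying
$$r(\lambda v)\le\lambda^{-1/a}r(v)\quad\text{for all }v>0,\ \lambda\ge1.$$
Equivalently, $t^ab(t)$ is nondecreasing. The class $\mathcal R_1$ contains $r(v)=1/v$ and the function with hyperbolic inverse $b(t)=1/(1+t)$.

Suppose that $E[\eta^{-a}]<\infty$. The *Hoover index* of $\eta^{-a}$ (Hoover, 1936) is
$$H_a(h)=\frac12\,E\left|\frac{\eta^{-a}}{E[\eta^{-a}]}-1\right|\in(0,1).$$
Let $\delta_a(h)$ be the infimum of the margins that are safe for $(r,h)$ for all $r\in\mathcal R_a$. All these pairs are regular, because $b(t\eta)\le b(t)\max\{1,\eta^{-a}\}$. By Lemma 1, the class therefore contains a misleading model at every margin below $\delta_a(h)$.

Call $\beta:(0,\infty)\to(0,\infty)$ *admissible* if $\beta(s)$ is nondecreasing and $\beta(s)/s$ is nonincreasing. The following lemma restates (1) in terms of speed.

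**Lemma 2.** *Let $S$ be a positive multiple of $\eta^{-a}$, with $E[S]<\infty$. Suppose that $\delta$ is safe for $(r,h)$ for all $r\in\mathcal R_a$. Then for every admissible $\beta$ there is a nondecreasing $\gamma\ge0$ with*
$$\beta(s)\le E[\gamma(sS)]\le\kappa\beta(s)\quad\text{for all }s>0.\tag{2}$$

**Theorem 1.** *Fix $a>0$ and consider noise densities with $E[\eta^{-a}]<\infty$.*

*(i) For every $h$ and every $r\in\mathcal R_a$, the margin $H_a(h)$ is safe.*

*(ii) For every $H\in(0,1)$ there is an $h$ with $\delta_a(h)=H_a(h)=H$.*

*(iii) For every $h$, $\ \delta_a(h)\ge H_a(h)/301$.*

*Proof.* (i) Write $H=H_a(h)$ and choose $\theta>0$ so that $S=(\theta\eta)^{-a}$ has mean one. Then
$$E[\min\{1,S\}]=1-H,\qquad E[\max\{1,S\}]=1+H.\tag{3}$$
Since $b(t)$ is decreasing and $t^ab(t)$ is nondecreasing,
$$v\min\{1,S\}\le b(\theta r(v)\eta)\le v\max\{1,S\}.$$
The score $\psi(t)=b(\theta t)/(1-H)$ therefore satisfies (1) with $\kappa=(1+H)/(1-H)$. Apply Lemma 1(a).

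(ii) Choose $L>0$ with $e^{L/2}=(1+H)/(1-H)$. Let $Z$ have density $Ce^{-z/2}$ on $[-L,L]$, where $C$ normalizes. Put $S=e^Z$, and let $\eta$ be the multiple of $S^{-1/a}$ with mean one. Then $E[S]=1$ and
$$\frac{E[\max\{1,S\}]}{E[\min\{1,S\}]}=\frac{\int_0^Le^{z/2}\,dz}{\int_0^Le^{-z/2}\,dz}=e^{L/2}.$$
By (3), $H_a(h)=H$.

Let $\zeta$ be the $2L$-periodic function with $\zeta(w)=|w|/2$ on $[-L,L]$, and define
$$\beta(e^w)=e^{w/2+\zeta(w)}.$$
The exponent has slopes 0 and 1 alternately, so $\beta$ is admissible.

Suppose that $\delta$ is safe throughout $\mathcal R_a$, take $\gamma$ from Lemma 2, and set
$$I(w)=e^{-w/2}E[\gamma(e^wS)]=C\int_{w-L}^{w+L}\gamma(e^z)e^{-z/2}\,dz.$$
By (2), $I\ge e^{L/2}$ at odd multiples of $L$, and $I\le\kappa$ at even multiples.

The integration intervals for $w=L,3L,\dots,(2n-1)L$ tile $[0,2nL]$. Those for $w=0,2L,\dots,2nL$ tile the larger interval $[-L,(2n+1)L]$. Since the integrand is nonnegative,
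$$n\,e^{L/2}\le(n+1)\,\kappa.$$
Letting $n\to\infty$ gives $\kappa\ge e^{L/2}$, that is, $\delta\ge H$. Together with (i), this proves (ii).

(iii) Suppose again that $\delta$ is safe throughout $\mathcal R_a$, and let $S$ be a positive multiple of $\eta^{-a}$. For $c>1$, put
$$Q(c)=\sup_{z>0}\Pr[z\le S\le cz].$$
Apply Lemma 2 to $\beta(s)=\min\{\max\{s,1\},c\}$. Letting $s\to0$ and $s\to\infty$ in (2) shows that $1\le\gamma\le\kappa c$. Hence
$$c-\kappa\le E[\gamma(cS)-\gamma(S)]=\int\Pr[S\le z\le cS]\,d\gamma(z)\le Q(c)(\kappa c-1).\tag{4}$$
This bounds the dispersion of $S$ at each scale separately. Appendix A.4 controls the total over all scales and completes the proof. ∎

To use part (i), the analyst needs to know neither $r$ nor $h$. The constant $a$ and an upper bound on the index suffice. The lower bounds apply even if she knows $h$ exactly. The noise in part (ii) is also unexceptional: for $a=2$, it is uniform on an interval.

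The constant in part (iii) is not optimized, and (4) does much better for familiar distributions. It rearranges to
$$\delta_a(h)\ge\frac{c-1}{c+1}\cdot\frac{1-Q(c)}{1+Q(c)}.$$
For lognormal noise, $H_a(h)=2\Phi(a\sigma/2)-1$ and $Q(c)=2\Phi(\log c/(2a\sigma))-1$. Taking $a\sigma=1/2$ and $\log c=0.6$ gives $0.11\le\delta_a(h)\le0.198$, which yields the illustration in the introduction.

The number $\delta_a(h)$ also measures the cost of ignoring the noise.

**Corollary 1.** *Let $E[\eta^{-a}]<\infty$. Among the models with noise $h$ and $r\in\mathcal R_a$ in which $x$ leads by margin zero,*
$$\sup\frac{u(y)-u(x)}{E|V|}=\delta_a(h).$$

Below this margin, there are data sets on which no other method can succeed either.

**Corollary 2.** *Let $E[\eta^{-a}]<\infty$ and $0<\delta<\delta_a(h)$. There are two models, both with noise $h$ and chronometric functions in $\mathcal R_a$, that generate identical data but have opposite strict preferences. The data satisfy $p(x,y)-p(y,x)=\delta$ and $F(y,x)\le F(x,y)$.*

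### 3.3 The Power-Law Case

If $r$ is a power function, multiplying response time by $\eta$ has the same effect as rescaling $V$ by an independent positive factor. Provided that factor is integrable, the sign of the mean is unchanged and no margin is needed. The next theorem identifies all chronometric functions with this robustness.

**Theorem 2.** *For a chronometric function $r$, the following are equivalent.*

*(i) Margin zero is safe for every $h$ such that $E[\eta^{-\alpha}]<\infty$ for all $\alpha>0$.*

*(ii) Margin zero is safe for lognormal noise at an unbounded set of levels.*

*(iii) There is a nonnegative measure $\nu$ on $(0,\infty)$ with $b(t)=\int t^{-\alpha}\,d\nu(\alpha)$ for all $t>0$.*

*Proof.* Under (iii), define $\psi(t)=\int t^{-\alpha}/E[\eta^{-\alpha}]\,d\nu(\alpha)$. This is finite, because $E[\eta^{-\alpha}]\ge1$ by Jensen's inequality. It satisfies $\bar\psi(v)=b(r(v))=v$, so Lemma 1(a) gives (i). Clearly (i) implies (ii).

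Assume (ii), and put $B(w)=b(e^{-w})$. At each level $\sigma$ at which zero is safe, Lemma 1(b) provides a score with $\bar\psi(v)=v$. Let $\gamma(z)=\psi(e^{-z-\sigma^2/2})$ and let $N$ be standard normal. Then $\gamma$ is nondecreasing and
$$B(w)=E[\gamma(w+\sigma N)]=\int\Phi\Big(\frac{w-z}{\sigma}\Big)\,d\gamma(z).\tag{5}$$
The second equality uses $\gamma(-\infty)=B(-\infty)=0$.

The function $\log\Phi$ has a positive first derivative and a second derivative in $[-1,0]$. With $\alpha(z)=(\log\Phi)'(-z/\sigma)/\sigma>0$, Taylor's formula gives
$$e^{-w^2/(2\sigma^2)}\le\frac{\Phi((w-z)/\sigma)}{\Phi(-z/\sigma)\,e^{\alpha(z)w}}\le1.$$
Let $\nu_\sigma$ be the image of the measure $\Phi(-z/\sigma)\,d\gamma(z)$ under $z\mapsto\alpha(z)$. By (5),
$$B(w)\le\int e^{\alpha w}\,d\nu_\sigma(\alpha)\le e^{w^2/(2\sigma^2)}B(w)\quad\text{for all }w.$$

As $\sigma\to\infty$, these measures have constant mass $B(0)$, and each of their exponential moments stays bounded. A subsequence therefore converges weakly, together with all exponential moments, to a measure $\nu$ on $[0,\infty)$. Thus $B(w)=\int e^{\alpha w}\,d\nu(\alpha)$. Finally, $\nu(\{0\})=B(-\infty)=0$, which gives (iii). ∎

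Outside this family, the theorem guarantees failure once the noise is large enough. For many functions, any positive level is enough.

**Proposition 2.** *If margin zero is safe for $r$ at some lognormal noise level, then $w\mapsto b(e^{-w})$ extends to an entire function. In particular, for $b(t)=1/(1+t)$, margin zero is unsafe at every level $\sigma>0$.*

AFN interpret $b$ as a collapsing decision boundary, and Fudenberg, Strack, and Strzalecki (2018) use hyperbolic boundaries to approximate the optimal one.

## 4 Behavioral Models

### 4.1 Probit and Logit

A stricter criterion is useful only if data can meet it. In the standard models, whether they do depends only on the choice probabilities.

**Proposition 3.** *Suppose that $g$ is log-concave and symmetric about $u(x)-u(y)\ge0$. Then, for any $r$ and $h$, option $x$ leads by margin $p(x,y)-p(y,x)$.*

For probit and logit data, the lead required in Theorem 1(i) is therefore present exactly when $p(x,y)\ge(1+H_a(h))/2$.

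### 4.2 Populations of Utility Maximizers

Now let $X$ be any finite set of options. A *population* is an integrable random vector $U=(U_x)_{x\in X}$, independent of $\eta$, such that each difference $U_x-U_y$ defines a model with the common pair $(r,h)$. Every individual has transitive preferences, and so does the utilitarian ranking given by $E[U]$. A *tournament* $\succ$ selects one winner from each pair of options.

**Theorem 3.** *Suppose that $h$ is lognormal and margin zero is unsafe for $(r,h)$. For every tournament $\succ$ on a finite set $X$ and every $u_0:X\to\mathbb R$, there is a population such that*

*(i) $E[U]$ is a positive multiple of $u_0$, and*

*(ii) whenever $x\succ y$, the data for that pair satisfy $P_x(t)>P_y(t)$ for all $t>0$.*

Condition (ii) implies AFN's criterion for a strict preference. By Proposition 2, the theorem applies to the hyperbolic boundary at every noise level. The proof follows McGarvey (1953) in building one subpopulation for each pair. Making that subpopulation neutral on all other pairs requires writing a mean-zero variable as a sum of two symmetric ones, an idea due to Rubin and Sellke (1986).

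*Proof.* Put $k_t(v)=\Pr[r(v)\eta\le t]$, which is positive and increasing in $v$. For a utility difference $V$, define
$$\Delta_V(t)=E[\operatorname{sgn}(V)\,k_t(|V|)]=P_x(t)-P_y(t).$$
This is linear in the law of $V$ and vanishes when that law is symmetric about zero.

*Step 1: a lead with mean zero.* Lemma 1 gives a law with negative mean, finite variance, and $\Delta\ge0$. Fix $0<v_0<v_1<\bar v$. Mix in the uniform law on $[v_0,v_1]$, with the weight $\theta>0$ that makes the mean zero. The resulting $V$ has a density $g$, has finite variance, and satisfies $\Delta_V(t)\ge\theta k_t(v_0)$. Let $M=E[V^+]=E[V^-]$.

*Step 2: a subpopulation for the pair $x\succ y$.* Given $V$, draw $W>0$ from the density $w\,g(-w\operatorname{sgn}V)/M$. Set $U_x=V/2$ and $U_y=-V/2$, and draw the other coordinates independently and uniformly from $[-W/2,W/2]$. Since $V$ has finite variance, $W$ is integrable, so all coordinates have mean zero. All differences have densities and lie in $(-\bar v,\bar v)$.

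I claim that the difference for every other pair is symmetric. This is clear for two options outside $\{x,y\}$. For the remaining pairs, let $(c,d)=(V,W)$ if $V>0$, and $(c,d)=(W,-V)$ if $V<0$. On these two events, $(c,d)$ has densities
$$g(c)g(-d)\,d/M\qquad\text{and}\qquad g(c)g(-d)\,c/M.$$
Conditional on $(c,d)$, the events therefore have probabilities $d/(c+d)$ and $c/(c+d)$.

Take $z\notin\{x,y\}$. On the first event, $U_x-U_z$ is uniform on $[(c-d)/2,(c+d)/2]$, an interval of length $d$. On the second, it is uniform on $[-(c+d)/2,(c-d)/2]$, an interval of length $c$. Conditional on $(c,d)$, it is thus uniform on $[-(c+d)/2,(c+d)/2]$, and hence symmetric. The difference $U_y-U_z=-(U_x+U_z)$ has the law of $-(U_x-U_z)$ and is symmetric as well.

*Step 3: mixing.* Give weight one to each subpopulation from Step 2, and add two more.

- The first has weight one and i.i.d. mean-zero coordinates, with a density that is positive exactly on $(-\bar v/2,\bar v/2)$. It makes all supports connected and contributes nothing to any $\Delta$.
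- The second has weight $\theta/2$ and $U=\varepsilon(u_0+\xi)$, where the coordinates of $\xi$ are i.i.d. uniform on $[-1,1]$. Choose $\varepsilon>0$ so that all its differences are at most $v_0$ in absolute value. It then has $\Delta(t)\ge-k_t(v_0)$ for every pair.

Normalize the weights. Only the last subpopulation affects $E[U]$, which gives (i). For $x\succ y$, the value of $\Delta(t)$ before normalization is at least $(\theta-\theta/2)k_t(v_0)>0$, which gives (ii). ∎

## 5 Relation to the Literature

### 5.1 Response Times

The closest results are AFN's Theorem 1 and Proposition 5. The first allows an arbitrary utility distribution and excludes noise in response times. The second allows such noise and assumes a symmetric utility distribution, under which choice probabilities already reveal the preference. Nothing here contradicts either statement. The results above cover the case in which both assumptions are dropped.

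Liu and Netzer (2023) develop the method for surveys. Benkert, Liu, and Netzer (2026) characterize the distributional properties that response times can detect. They address heterogeneity by normalizing with a baseline question, and they give conditions under which their tests remain valid with noise. To my knowledge, neither paper determines the margin needed to infer the sign of mean utility from noisy data. Theorem 1 applies to any independent multiplicative noise that remains after such a normalization.

Echenique, Fallah, Huang, and Jordan (2026) estimate average preferences in a drift-diffusion model with a common boundary, by weighting choices with a function of response time. Their unbiased weights play the role of the scores in (1) with $\kappa=1$. Theorem 1 bounds the bias that monotone weights must incur in the present nonparametric model.

Alós-Ferrer, Fehr, and Garagnani (2023) use response times to separate nontransitive preferences from noise. Theorem 3 shows that a cycle in the AFN criterion is compatible with transitive random utility once response times are noisy. It does not show that any particular empirical cycle arose in this way.

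### 5.2 Stochastic Dominance

That independent noise can create stochastic dominance is known from Pomatto, Strack, and Tamuz (2020), who choose the noise to fit two given distributions. In Proposition 1 and Theorem 1(iii), the noise is given and may be arbitrarily small.

The mixtures in Theorem 2 are reminiscent of the representation of monotone additive statistics by Mu, Pomatto, Strack, and Tamuz (2024). The passage from (5) to a mixture of exponentials is a direct proof of a classical fact about positive solutions of the heat equation (Widder, 1963). The new part of that theorem is its equivalence with the validity of the criterion.

## 6 Conclusion

Independent noise preserves a lead, but it can also manufacture one. Inference from noisy response times therefore needs more than monotonicity of the chronometric function. With a lower bound on its elasticity, the Hoover index of speed is a sufficient margin, and it is the best bound that depends only on that index.

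The exact value of $\delta_a(h)$ for lognormal noise remains open, as does the best constant in Theorem 1(iii). The lower bounds concern the worst case, so a particular data set with a smaller margin may still reveal a preference through other features. Finally, all results treat the distribution of choices and response times as known, and sampling error would have to be handled separately.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

(a) Each set $\{t:\psi(t)>z\}$ is an initial interval of $(0,\infty)$, and $T$ has no atoms. Integrating over $z$ shows that a lead by $\delta$ implies
$$E[\bar\psi(|V|);V>0]\ge\kappa\,E[\bar\psi(|V|);V<0].\tag{6}$$
By (1), the left side is at most $\kappa E[V^+]$ and the right side is at least $\kappa E[V^-]$.

(b) Let $\omega(v)=1+v^2$ if $h$ is lognormal, and $\omega(v)=1+v$ otherwise. Let $\mathcal L=L^1((0,\bar v),\omega\,dv)$. Under the pairing $\int m\phi\,dv$, its dual $\mathcal L^*$ consists of the functions $\phi$ for which $\phi/\omega$ is essentially bounded.

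Let $\mathcal C$ be the convex cone of elements of $\mathcal L^*$ of the form $\bar\psi+c$, with $\psi$ a score and $c\in\mathbb R$. We may normalize $\psi(\infty)=0$, and then $\bar\psi(0+)=0$ by dominated convergence. These functions are monotone, so a continuous bound that holds almost everywhere holds everywhere.

*Step 1: $\mathcal C$ is weak-star closed.* By the Krein–Šmulian theorem, a convex subset of the dual of a separable Banach space is weak-star closed if it contains the limits of its norm-bounded weak-star convergent sequences (Conway, 1990, Section V.12).

Take such a sequence, with $|\bar\psi_n+c_n|\le K\omega$. Letting $v\to0$ gives $|c_n|\le K$, and hence $\bar\psi_n\le2K\omega$. If $\mu$ is a median of $\eta$, monotonicity gives
$$\psi_n(t)\le2E[\psi_n(t\eta/\mu)]\le4K\,\omega(b(t/\mu)).\tag{7}$$
By Helly's selection theorem, along a subsequence $c_n\to c$ and $\psi_n\to\psi$ pointwise, where $\psi$ is a score.

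I claim that $E[\psi_n(t\eta)]\to E[\psi(t\eta)]$ for each $t$. If $h$ is not lognormal, this follows from (7), regularity, and dominated convergence. If $h$ is lognormal, the ratio of the density of $t\eta$ to that of $t\eta/2$ tends to zero at the origin. Since $E[\psi_n(t\eta/2)]$ is bounded in $n$, the quantity $E[\psi_n(t\eta);t\eta\le z]$ tends to zero with $z$, uniformly in $n$. On $\{t\eta>z\}$, bounded convergence applies by (7). This proves the claim.

Thus $\bar\psi_n+c_n\to\bar\psi+c$ pointwise, with the bound $K\omega$. By dominated convergence, $\bar\psi+c$ is the weak-star limit, and it belongs to $\mathcal C$.

*Step 2: separation.* The set $\mathcal B=\{\phi:v\le\phi(v)\le\kappa v\text{ a.e.}\}$ is convex and weak-star compact. If $\bar\psi+c\in\mathcal B$, then letting $v\to0$ gives $c=0$, and (1) holds. Hence $\mathcal B$ and $\mathcal C$ are disjoint.

By strict separation, there is an $m\in\mathcal L$ with $\int m\phi\ge0$ on $\mathcal C$ and $\int m\phi<0$ on $\mathcal B$. The cone contains the constants $\pm1$ and the functions $k_t(v)=\Pr[r(v)\eta\le t]$. The set $\mathcal B$ contains the function equal to $\kappa v$ where $m>0$ and to $v$ elsewhere. Therefore
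$$\int m=0,\qquad\int mk_t\ge0\ \text{ for all }t,\qquad\kappa\int v\,m^+<\int v\,m^-.\tag{8}$$

*Step 3: the model.* For $0<v<\bar v$, set
$$g(v)=C\kappa\,[m^+(v)+\varepsilon e^{-v}],\qquad g(-v)=C\,[m^-(v)+\varepsilon e^{-v}],$$
where $C$ normalizes. The first relation in (8) gives $p(x,y)=\kappa p(y,x)$. The second gives $P_x\ge\kappa P_y$, and hence $F(x,y)\ge F(y,x)$. The third gives $E[V]<0$ for small $\varepsilon>0$. The support is connected, and $E[\omega(|V|)]<\infty$.

It remains to check the response time densities. Conditional on either choice, $\log r(|V|)$ has full support on $\mathbb R$. For a set $A$ of positive Lebesgue measure, the function $w\mapsto\Pr[w+\log\eta\in A]$ is continuous and not identically zero. Each conditional law of $\log T$ is thus equivalent to Lebesgue measure, and so has a strictly positive density. ∎

### A.2 Proof of Proposition 1

Let $b(t)=1/(1+t^n)$. It is bounded, so $(r,h)$ is regular. Suppose that a score satisfies (1). Letting $v\to1$ gives $\psi\le\kappa$. For every $c>1$, integrating against $-d\psi$ then gives
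$$b(1/c)-\kappa b(c)\le E[\psi(\eta/c)-\psi(c\eta)]\le\kappa\sup_{z>0}\Pr[z\le\eta\le c^2z].$$
Since $\log\eta$ has a density, we can fix $c>1$, independently of $n$, so that the right side is below $1/2$. The left side tends to 1 as $n\to\infty$. For large $n$ no such score exists, and Lemma 1(b) applies. ∎

### A.3 Proof of Lemma 2

The function $\beta_n(s)=\beta(s)^{1-1/n}s^{1/n}$ is an admissible increasing bijection of $(0,\infty)$. It satisfies $\beta_n(s)\le K\max\{1,s\}$ with $K=\max\{1,\beta(1)\}$. Thus
$$b_n(t)=\beta_n(t^{-a})\tag{9}$$
is the inverse of a function in $\mathcal R_a$, and Lemma 1(b) provides a score $\psi_n$ satisfying (1). Then $\gamma_n(s)=\psi_n(s^{-1/a})$ satisfies (2) for $\beta_n$ and $S=\eta^{-a}$.

A rescaling of $S$ can be absorbed into $\gamma_n$, so assume that $S$ has median one. Then
$$\gamma_n(s)\le2E[\gamma_n(sS)]\le2\kappa K\max\{1,s\}.$$
Helly's theorem gives a pointwise convergent subsequence. Its limit satisfies (2) by dominated convergence. ∎

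### A.4 Completion of the Proof of Theorem 1(iii)

Write $\kappa=1+\varepsilon$ and $H=H_a(h)$. Since $Q(c)<1$ for $c$ near 1, inequality (4) forces $\varepsilon>0$. It suffices to prove $\varepsilon\ge H/150$, because then $\delta=\varepsilon/(2+\varepsilon)\ge H/301$. As $H<1$, we may assume $\varepsilon\le1/150$. We show that $H\le18\varepsilon$ in this case.

Scale $S$ to have median one, and let $\bar s=E[S]$. Then
$$H=E[(S/\bar s-1)^+]=E[(1-S/\bar s)^+].$$
Using the first expression if $\bar s\ge1$ and the second otherwise,
$$H\le\max\{E[(S-1)^+],\,E[(1-S)^+]\}.\tag{10}$$

*Step 1: small deviations.* By (4), $1-Q(c)\le\varepsilon(c+1)/(c-1)$. An interval $[z,cz]$ of probability above $1/2$ contains 1, and therefore lies in $[1/c,c]$. It follows that $\Pr[S>c]$ and $\Pr[S<1/c]$ are each at most $\min\{1/2,\ \varepsilon(c+1)/(c-1)\}$.

Consequently, if $0\le Y\le(S-1)^+$ or $0\le Y\le(1-S)^+$, then $\Pr[Y>z]\le\min\{1/2,\ \varepsilon+2\varepsilon/z\}$. Hence
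$$E[\min\{Y,300\varepsilon\}]\le2\varepsilon+\int_{4\varepsilon}^{300\varepsilon}\Big(\varepsilon+\frac{2\varepsilon}{z}\Big)dz\le(4+2\log75)\,\varepsilon<13\varepsilon.\tag{11}$$

*Step 2: the fast tail.* Suppose that $E[(S-1)^+]>18\varepsilon$. Let $\ell(s)=\min\{(s-1)^+,L\}$, with $L>0$ chosen so that $Y=\ell(S)$ has mean exactly $18\varepsilon$.

Apply Lemma 2 to $\beta=1+\ell$. Letting $s\to0$ shows that $\gamma\ge1$. So $G=\gamma-1$ is nonnegative and nondecreasing, and
$$\ell(s)\le E[G(sS)]\le\kappa\ell(s)+\varepsilon.$$
In particular, $E[G(S)]\le\varepsilon$. Since $S$ has median one, we also have $G\le2\kappa\ell+2\varepsilon$.

Fix $z\in[0,L]$ and put $s=1+z/2$. If $S\le2-1/s$, then $sS\le1+z$. The complementary event has probability at most $1/2$. On it, $s-1<s(S-1)$, so $sS-1\le2s(S-1)$ and $\ell(sS)\le2sY$. Therefore
$$z/2\le E[G(sS)]\le G(1+z)+4\kappa s\,E[Y]+\varepsilon.$$
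Since $4\kappa E[Y]\le73\varepsilon<1/2$, this gives $G(1+z)\ge z/4-74\varepsilon$.

It follows that $G(S)\ge(Y-300\varepsilon)^+/4$, and so $E[(Y-300\varepsilon)^+]\le4\varepsilon$. With (11), we obtain $E[Y]<17\varepsilon$, a contradiction.

*Step 3: the slow tail.* Suppose that $E[(1-S)^+]>18\varepsilon$. Let $\ell(s)=\min\{(1-s)^+,L\}$, with $L\in(0,1)$ chosen so that $Y=\ell(S)$ has mean $18\varepsilon$.

Apply Lemma 2 to $\beta=1-\ell$. Letting $s\to\infty$ shows that $\gamma\le\kappa$. So $G=\kappa-\gamma$ is nonnegative and nonincreasing, and
$$\ell(s)\le E[G(sS)]\le\ell(s)+\varepsilon.$$
As before, $E[G(S)]\le\varepsilon$ and $G\le2\ell+2\varepsilon$.

Fix $z\in[0,L]$ and put $s=\sqrt{1-z}$. If $S\ge s$, then $sS\ge1-z$. The complementary event has probability at most $1/2$. On it, $1-sS\le2(1-S)$, so $\ell(sS)\le2Y$. Therefore
$$z/2\le1-s\le E[G(sS)]\le G(1-z)+4E[Y]+\varepsilon=G(1-z)+73\varepsilon.$$
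Again $G(S)\ge(Y-300\varepsilon)^+/4$, and the same contradiction follows.

By (10), $H\le18\varepsilon$. ∎

### A.5 Proof of Corollary 1

The ratio exceeds $\delta$ if and only if $\kappa E[V^+]<E[V^-]$. Multiply $g$ by $\kappa$ on the positive half-line and renormalize. This maps the models with a lead by zero and $\kappa E[V^+]<E[V^-]$ bijectively onto those with a lead by $\delta$ and $E[V]<0$. The supremum thus exceeds $\delta$ exactly when $\delta$ is unsafe for some $r\in\mathcal R_a$. Since $\delta_a(h)>0$, the claim follows. ∎

### A.6 Proof of Corollary 2

The proof of Lemma 2 uses safety only for inverse functions of the form (9). Its conclusion, applied to $\beta(s)=b(s^{-1/a})$, gives (1) for every $r\in\mathcal R_a$. Since $\delta<\delta_a(h)$, the margin $\delta$ must therefore be unsafe for some $r$ whose inverse has the form (9). Take a misleading model for that $r$.

Put $\alpha=a/n$ and define
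$$V'=\operatorname{sgn}(V)\,r(|V|)^{-\alpha},\qquad r'(v)=v^{-1/\alpha}.$$
Then $r'\in\mathcal R_a$, and choices and response times are unchanged. The slopes of $\log\beta_n$ against $\log s$ lie in $[1/n,1]$. Hence $V'$ has a density with connected support, and $|V'|\le K(1+|V|)$ for some constant $K$.

For $r'$, the score $t^{-\alpha}/E[\eta^{-\alpha}]$ has expected value $v$. By (6), $E[(V')^+]\ge\kappa E[(V')^-]$. As $\kappa>1$, this gives $E[V']>0$. ∎

### A.7 Proof of Proposition 2

Let $\varphi_\sigma$ be the centered normal density with standard deviation $\sigma$. By (5), $B(w)=\int\gamma(z)\varphi_\sigma(z-w)\,dz$ with $\gamma\ge0$, and the integral is finite for every real $w$. We have
$$|\varphi_\sigma(z-w-i\tau)|=e^{\tau^2/(2\sigma^2)}\varphi_\sigma(z-w).$$
For $|w|,|\tau|\le R$, this is at most a constant times $\varphi_\sigma(z-R)+\varphi_\sigma(z+R)$. The integral therefore converges locally uniformly on $\mathbb C$ and defines an entire function. For $b(t)=1/(1+t)$, however, $B(w)=1/(1+e^{-w})$ has a pole at $i\pi$. ∎

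### A.8 Proof of Proposition 3

Let $\mu=E[V]\ge0$ and $J(z)=\Pr[V-\mu>z]$. The function $J$ is log-concave, because $g$ is. For $v\ge0$, the points $v-\mu$ and $\mu$ lie between $-\mu$ and $v+\mu$, and the two pairs have the same sum. Hence
$$J(v-\mu)J(\mu)\ge J(v+\mu)J(-\mu).$$
By symmetry, this says that $\Pr[V>v]\,p(y,x)\ge\Pr[V<-v]\,p(x,y)$. Put $v=b(t/\eta)$ and take expectations over $\eta$. The result is $P_x(t)\,p(y,x)\ge P_y(t)\,p(x,y)$, which is a lead by $p(x,y)-p(y,x)$. ∎
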